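\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bt}{\overline{\tau}}
\newcommand{\bD}{\overline{D}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{A Sharp Entropy Threshold for Consensus-Based Distributed Estimation under Long Heterogeneous Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the single time-scale estimator in which each sensor averages delayed predictions with scalar weights and corrects the average with its own measurement through a constant gain. The network is fixed and strongly connected, with positive self-weights. The delays are heterogeneous, time-invariant and known, and the system is only jointly detectable. Let $h$ be the entropy of the system, that is, the sum of the log-moduli of its unstable eigenvalues, and let $\gamma$ be the exponential rate of plain consensus under the same delays. For every $\vartheta>1$ we prove that $\vartheta h<\gamma$ guarantees a stabilizing gain, once the largest delay exceeds a value that depends only on $\vartheta$ and the weights. Conversely, for every $h\geq\gamma$ there is an observable system of order at most three for which no gain is stabilizing. The same threshold, with $\gamma$ minimized over the delays, holds when one gain must serve all delays up to a large bound $\bt$. For every $\bt$, a closed-form gain suffices if $h(\bt+1)^3$ is below an explicit network constant. Hence the worst-case delay margin has exact order $h^{-1/3}$ as $h\to0$. These results replace an earlier spectral-radius test, which we show is not sufficient for stability.
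\end{abstract}

\begin{IEEEkeywords}
Distributed estimation, consensus, communication time-delays, delay margin, Mahler measure
\end{IEEEkeywords}

\section{Introduction}\label{sec_intro}
\IEEEPARstart{A}{sensor} network that tracks an unstable system must spread information faster than the estimation errors grow. Communication delays slow this spreading, so one needs to know how much delay a given estimator can tolerate. We address this question for the estimator of Doostmohammadian, Khan, Pirani and Charalambous \cite{src}, which performs one scalar-weighted consensus step and one local measurement update per sample.

The main theorem of \cite{src} assumes a full-rank system matrix $A$ and a block-diagonal gain that stabilizes the delay-free error. It asserts stability for all delays up to $\bt$ if the delay-free closed loop remains Schur when $A$ is replaced by $A^{\bt+1}$. The estimator was later applied to target tracking \cite{track1,track2}. This theorem does not say when a suitable gain exists or how large $\bt$ can be made. Moreover, its test can hold for every $\bt$ while a delay of one step destabilizes the estimator (Section~\ref{sec_ex}).

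For delay-free estimators of this type, Khan and Jadbabaie \cite{kj} introduced a tracking capacity based on the two-norm of $A$. Matei and Baras \cite{mb} gave sufficient conditions for the existence of gains and related them to Markov jump systems. Other designs change the architecture. They add observer states \cite{pm}, treat parts of the state with different weights \cite{ms,fattore}, or use matrix-valued couplings \cite{zhao}. Some observers with a different architecture tolerate delays or changing links under weak assumptions \cite{ms2,aoi}, and matrix inequalities certify delay bounds in continuous time \cite{silm}. The closest criteria in form to ours compare the product of the unstable eigenvalues (the Mahler measure) with a Laplacian eigenratio. They were obtained for synchronization by You and Xie \cite{yx}, and for a distributed Kalman filter with enlarged local states by Yan \emph{et al.} \cite{yan}. Both criteria concern undirected graphs without delays. We know of no matching upper and lower bounds on the delay tolerance of the estimator in \cite{src}.

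We keep that estimator and its weights, drop the rank assumption, and construct the gain. The results are stated in terms of the entropy $h(A)$ and the rate $\gamma$ of delayed consensus.
\begin{itemize}
\item If $h(A)(\bt+1)^3$ is below an explicit network constant, one closed-form gain is stabilizing for all delays up to $\bt$ (Theorem~\ref{thm_explicit}).
\item At every entropy $h\geq\gamma$, some observable system admits no stabilizing gain (Theorem~\ref{thm_converse}).
\item For each $\vartheta>1$ and sufficiently long delays, every detectable system with $\vartheta h(A)<\gamma$ admits a constant stabilizing gain (Theorem~\ref{thm_sharp}, the main result).
\end{itemize}
The threshold is thus asymptotically exact, including its constant, in the worst case over systems of given entropy. No bound depends on the order of the system or on the conditioning of its observability matrix.

Two tools are borrowed: the sensor-by-sensor decomposition of Mitra and Sundaram \cite{ms}, and the parametric Lyapunov equation of Zhou, Lin and Duan \cite{zld}. The sharp constant comes from a frequency-dependent reweighting of the resulting gain, which we analyze through the return time of a Markov chain.

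\textit{Paper organization:} Section~\ref{sec_fram} sets up the problem. Section~\ref{sec_pro} contains the gain designs and the theorems, Section~\ref{sec_ex} gives examples, and Section~\ref{sec_conc} concludes. The Appendix proves the lemmas behind Theorem~\ref{thm_sharp}.

\section{The Framework}\label{sec_fram}
\subsection{System-Output Model}
A group of $N\geq2$ sensors observes the real system
\begin{equation}\label{eq_sys}
x_k=Ax_{k-1}+\nu_k,\qquad y^i_k=C_ix_k+\zeta^i_k,
\end{equation}
where $x_k\in\mathbb{R}^n$, each $C_i$ is a row vector (possibly zero), and the noises have bounded second moments. Let $C$ be the matrix with rows $C_i$.

\begin{ass}\label{ass_AC}
The pair $(A,C)$ is detectable.
\end{ass}

The matrix $A$ may be singular, and no sensor or neighborhood needs to detect the state. We write $\rho(\cdot)$ for the spectral radius. The \emph{entropy} of $A$ is
\[
h(A)=\sum_{\lambda}\max\{0,\log|\lambda|\},
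\]
where the eigenvalues $\lambda$ of $A$ are counted with multiplicity.

\subsection{Preliminaries on Consensus Algorithms}
Sensor $i$ gives weight $p_{ij}$ to sensor $j$, and $p_{ij}>0$ exactly when $j=i$ or $j$ transmits to $i$.

\begin{ass}\label{ass_P}
The matrix $P=(p_{ij})$ is row-stochastic and irreducible, and $p_*:=\min_ip_{ii}>0$.
\end{ass}

The matrix $P$ is fixed throughout. Let $q$ be its stationary distribution and put $f_{ij}=q_ip_{ij}$, so that $\sum_if_{ij}=q_j$. Let $R$ be the least constant such that
\begin{equation}\label{eq_R}
\max_{i,j}|\xi_i-\xi_j|^2\leq R\sum_{i\neq j}f_{ij}|\xi_i-\xi_j|^2
\quad\text{for all }\xi\in\mathbb{R}^N.
\end{equation}
This is the largest effective resistance in the network with conductances $f_{ij}+f_{ji}$. Taking $\xi$ to be a coordinate vector shows that $R\geq1$. Summing over coordinates shows that, for each pair of nodes, the same bound holds for complex vectors $\xi_i$.

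\subsection{Delay Model}
\begin{ass}\label{ass_tau}
Each link with $p_{ij}>0$ has a fixed integer delay $\tau_{ij}\geq0$, known to its receiver, and $\tau_{ii}=0$.
\end{ass}

We call $\tau=(\tau_{ij})$ a \emph{profile} and put $d_{ij}=\tau_{ij}+1$ and $D=\max d_{ij}$. For a delay bound $\bt$ we put $\bD=\bt+1$. Let $P(s)$ be the matrix with entries $p_{ij}s^{d_{ij}}$, and define
\begin{align*}
\gamma(\tau)&=\min\{\log|s|:\ \det(I-P(s))=0,\ s\neq1\},\\
\gamma_*(\bt)&=\min\{\gamma(\tau):\ \tau_{ij}\leq\bt\text{ on all links}\},
\end{align*}
with $\min\emptyset=\infty$. The reciprocals of these roots are the eigenvalues other than $0$ and $1$ of the augmented consensus matrix $\overline{P}$ of \cite{src}. Thus $e^{-\gamma(\tau)}$ is the second largest eigenvalue modulus of $\overline{P}$.

We always have $\gamma(\tau)>0$. Indeed, let $P(s)a=a\neq0$ with $|s|\leq1$, and choose $i$ to maximize $|a_i|$. Then $a_i$ is a convex combination of the numbers $s^{d_{ij}}a_j$, all of modulus at most $|a_i|$. Each of them therefore equals $a_i$, and $j=i$ gives $s=1$.

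\subsection{Problem Statement}
We ask for which entropies every system satisfying Assumption~\ref{ass_AC} can be tracked by the estimator below. The question has two versions. In the first, the gain may depend on the profile. In the second, one gain must serve all profiles bounded by $\bt$.

\section{Distributed Estimation in Presence of Delays}\label{sec_pro}
The estimator of \cite{src}, indexed as in its augmented form, is
\begin{align}
\widehat{x}^i_{k|k-1}&=\sum_jp_{ij}A^{d_{ij}}\widehat{x}^j_{k-d_{ij}|k-d_{ij}},\label{eq_p}\\
\widehat{x}^i_{k|k}&=\widehat{x}^i_{k|k-1}+K_iC_i^\top\big(y^i_k-C_i\widehat{x}^i_{k|k-1}\big).\label{eq_m}
\end{align}
With $M_i=I-K_iC_i^\top C_i$, the errors $e^i_k=x_k-\widehat{x}^i_{k|k}$ satisfy
\begin{equation}\label{eq_err}
e^i_k=M_i\sum_jp_{ij}A^{d_{ij}}e^j_{k-d_{ij}}
\end{equation}
up to a finite moving sum of noise terms. Let $\underline{\widehat{A}}$ be the block companion matrix of \eqref{eq_err}. We call $K=\mathrm{blockdiag}(K_i)$ \emph{stabilizing for $\tau$} if $\rho(\underline{\widehat{A}})<1$. The mean-squared errors are then bounded.

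A number $z\neq0$ is an eigenvalue of $\underline{\widehat{A}}$ exactly when
\begin{equation}\label{eq_mode}
v_i=M_iu_i,\qquad u_i=\sum_jp_{ij}B^{d_{ij}}v_j,\qquad B=A/z,
\end{equation}
has a nonzero complex solution $(v_1,\dots,v_N)$. We call such a solution with $|z|\geq1$ an \emph{unstable mode}.

By a \emph{block at sensor $r$} we mean a real observable single-output pair $(A,c)$ whose eigenvalues all have modulus at least one. A vector $l$ \emph{stabilizes the block for $\tau$} if \eqref{eq_mode} has no unstable mode when $M_r=I-lc$ and $M_i=I$ for $i\neq r$. The decomposition of \cite{ms} reduces the problem to blocks.

\begin{lem}\label{lem_red}
Under Assumption~\ref{ass_AC} there are blocks $(A_r,c_r)$ at the sensors $r=1,\dots,N$, some possibly of order zero, with $\sum_rh(A_r)=h(A)$ and the following property. Any vectors $l_1,\dots,l_N$ determine a gain $K$ that is stabilizing for every profile for which each $l_r$ stabilizes its block.
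\end{lem}
\begin{proof}
Let $V_0$ be the real invariant subspace of $A$ for the eigenvalues of modulus at least one, and let
\[
V_r=\{x\in V_{r-1}:\ C_rA^tx=0\text{ for all }t\geq0\}.
\]
These subspaces are $A$-invariant, and $V_N=\{0\}$ by detectability. The pair $(A_r,c_r)$ induced by $(A,C_r)$ on $V_{r-1}/V_r$ is observable, and the entropies add up to $h(A)$. Lift $l_r$ to $L_r\in V_{r-1}$ and put $K_r=L_rC_r/(C_rC_r^\top)$. If the block has order zero, put $L_r=0$ and $K_r=0$. Then $M_r=I-L_rC_r$.

For $i\leq r$, the row $C_i$ vanishes on $V_r$. For $i>r$, we have $L_i\in V_r$. Hence every $M_i$ preserves every $V_r$. On $V_{r-1}/V_r$ it induces $I-l_rc_r$ if $i=r$, and the identity otherwise.

On $\mathbb{R}^n/V_0$ all $M_i$ induce the identity, and $A$ induces a strict contraction in a suitable norm. Taking the maximum of this norm over $i$ in \eqref{eq_mode} shows that an unstable mode vanishes modulo $V_0$. It then vanishes modulo $V_1,\dots,V_N$ in turn, because each $l_r$ stabilizes its block.
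\end{proof}

\subsection{Constrained Feedback Gain Design}\label{sec_gain}
Fix a block $(A,c)$, write $n\geq1$ for its order, and fix $\eta>h(A)=\log|\det A|$. Put
\[
\beta=e^{(h(A)-\eta)/n}<1,\qquad \kappa=1-e^{-\eta},\qquad g=1-e^{-2\eta}.
\]
Following \cite{zld}, consider the discounted Gramian
\begin{equation}\label{eq_gram}
\Omega=\sum_{t\geq0}\beta^{2t}(A^{-t})^\top c^\top cA^{-t}.
\end{equation}
The series converges, and $\Omega\succ0$ by observability.

\begin{lem}\label{lem_form}
In coordinates in which $\Omega=I$, we have $c=\sqrt{g}\,b^\top$ for a unit vector $b$. Moreover $\|A\|\leq e^\eta$, and
\begin{align}
\|Ax\|^2&=\beta^2\|x\|^2+g|b^\top Ax|^2\quad(x\in\mathbb{C}^n),\label{eq_energy}\\
A&=\beta S+\kappa\,bb^\top A.\label{eq_polar}
\end{align}
Here $S$ is an orthogonal matrix, and none of its eigenvectors is orthogonal to $b$.
\end{lem}
\begin{proof}
From \eqref{eq_gram}, $A^\top(I-c^\top c)A=\beta^2I$. Taking determinants gives $1-\|c\|^2=e^{-2\eta}$, and \eqref{eq_energy} follows. Since $I-gbb^\top=(I-\kappa bb^\top)^2$, the matrix $S=\beta^{-1}(I-\kappa bb^\top)A$ is orthogonal. This gives \eqref{eq_polar} and $\|A\|=\beta e^\eta$. An eigenvector of $S$ orthogonal to $b$ would be an eigenvector of $A$ with an eigenvalue of modulus $\beta<1$, which is impossible.
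\end{proof}

We use these coordinates from now on, and we define two gains.

\emph{The projection gain} is
\begin{equation}\label{eq_gain1}
l=\Omega^{-1}c^\top/(c\,\Omega^{-1}c^\top),
\end{equation}
for which $I-lc=I-bb^\top$.

\emph{The reweighted gain} has two more parameters, $\vartheta>1$ and $W\in(0,1)$. By Lemma~\ref{lem_form}, the eigenvalues $e^{\ii\varphi_k}$ of $S$ are simple. Let $\xi_k$ be orthonormal eigenvectors, and let $\mu$ be the probability measure on the circle with mass $|\xi_k^*b|^2>0$ at $\varphi_k$. With distances measured on the circle, define
\begin{equation}\label{eq_w}
w(\varphi)^2=\vartheta-\int\max\Big\{0,1-\frac{|\varphi-\varphi'|}{W}\Big\}\,d\mu(\varphi'),
\end{equation}
with $w>0$, and put
\[
\widetilde{b}=\sum_kw(\varphi_k)\xi_k\xi_k^*b,\qquad \alpha=\eta/W.
\]
Since $S$ and $b$ are real, $\mu$ and $w$ are even, and so $\widetilde{b}$ is real. The weight $w$ lowers the gain at frequencies where $\mu$ is concentrated.

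Suppose that $(A,\widetilde{b}^\top)$ is observable, which Lemma~\ref{lem_key} will guarantee. Let $\widetilde{\mathcal{O}}$ and $\mathcal{O}$ be the observability matrices of this pair and of $(A,c)$. Both bring $A$ to the same companion form, so $U=\widetilde{\mathcal{O}}^{-1}\mathcal{O}$ commutes with $A$, and $c=\widetilde{b}^\top U$. We set
\begin{equation}\label{eq_gain2}
l=\frac{\alpha\,U^{-1}\widetilde{b}}{1+\alpha\|\widetilde{b}\|^2},
\end{equation}
so that $U(I-lc)U^{-1}=(I+\alpha\widetilde{b}\widetilde{b}^\top)^{-1}$.

\subsection{Stability of the Delayed Estimator Dynamics}
We first give a bound that is valid for every $\bt$.

\begin{thm}\label{thm_explicit}
Let Assumptions~\ref{ass_AC}--\ref{ass_tau} hold, and let
\[
h(A)<\eta\leq\frac{p_*}{10R\,(\bt+1)^3}.
\]
Then the gain $K$ built from \eqref{eq_gain1} and Lemma~\ref{lem_red} is stabilizing for every profile bounded by $\bt$. In particular, if $\rho(A)\leq1$, such a gain exists for every $\bt$.
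\end{thm}
\begin{proof}
Suppose that a block at sensor $r$ has an unstable mode, and put
\[
\Delta=\sum_{i,j}f_{ij}\|B^{d_{ij}}v_j-v_i\|^2.
\]
Each $v_i$ is an orthogonal projection of $u_i$, so $v_i^*u_i=\|v_i\|^2$. Expanding the squares and using $\sum_if_{ij}=q_j$ gives
\[
\Delta=\sum_{i,j}f_{ij}\big(\|B^{d_{ij}}v_j\|^2-\|v_j\|^2\big).
\]
By \eqref{eq_energy}, $\|Bx\|^2\leq\|x\|^2+g|b^\top Bx|^2$, with strict inequality for $x\neq0$. Some $v_j$ is nonzero, so
\begin{equation}\label{eq_Delta}
\Delta<g\sum_jq_j\sum_{t=1}^{\bD}|b^\top B^tv_j|^2.
\end{equation}

Put $a_j=\|Bv_j-v_j\|$ and $\Lambda=\bD e^{\eta\bD}\geq1$. Since $\|B\|\leq e^\eta$, we have $\|B^tv_j-v_j\|\leq\Lambda a_j$ for $t\leq\bD$. Write $\Delta=\Delta_0+\Delta_1$, where $\Delta_0=\sum_jq_jp_{jj}a_j^2$ collects the terms with $i=j$. Then
\[
\sum_jq_ja_j^2\leq\frac{\Delta}{p_*},\qquad
\sum_{i\neq j}f_{ij}a_j^2\leq\frac{1-p_*}{p_*}\Delta_0 .
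\]
The Minkowski and Cauchy--Schwarz inequalities give
\begin{align*}
\Big(\sum_{i\neq j}f_{ij}\|v_i-v_j\|^2\Big)^{1/2}
&\leq\sqrt{\Delta_1}+\Lambda\sqrt{\tfrac{1-p_*}{p_*}\Delta_0}\\
&\leq\Lambda\sqrt{\Delta/p_*}.
\end{align*}
Using \eqref{eq_R} and $b^\top v_r=0$, we obtain for $t\leq\bD$
\begin{align*}
|b^\top B^tv_j|&\leq\|B^tv_j-v_j\|+\|v_j-v_r\|\\
&\leq\Lambda\big(a_j+\sqrt{R\Delta/p_*}\big).
\end{align*}
Insert this into \eqref{eq_Delta} and use $g\leq2\eta$, $R\geq1$ and $\eta\bD\leq0.1$:
\[
\Delta<2\eta\bD\Lambda^2\,\frac{4R\Delta}{p_*}\leq0.8\,e^{0.2}\Delta\leq\Delta .
\]
This contradiction shows that every block is stabilized, and Lemma~\ref{lem_red} applies.
\end{proof}

The converse rests on a coincidence between a system eigenvalue and a consensus eigenvalue. Delay-free coincidences of this kind are the ones that Park and Martins \cite{pm} avoid by their choice of weights.

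\begin{thm}\label{thm_converse}
Let Assumptions~\ref{ass_P} and~\ref{ass_tau} hold, and let $\gamma(\tau)\leq h<\infty$. There is an observable pair $(A,C)$ of order at most three, with $A$ invertible, all $C_i\neq0$ and $h(A)=h$, for which no gain is stabilizing for $\tau$. In fact, \eqref{eq_err} has a solution that does not tend to zero and is unaffected by the gains, even if they vary in time.
\end{thm}
\begin{proof}
Choose $s$ with $\log|s|=\gamma(\tau)>0$ and $P(s)a=a\neq0$, taking $a$ real if $s$ is real. Put $z_0=\overline{s}/|s|$. If $s$ is real, let $Q=z_0$ and $\xi=1$. Otherwise let $Q$ be the plane rotation with $Q\xi=z_0\xi$ for $\xi=(1;-\ii)$. In both cases there are real rows $c_i$ with $c_i\xi=-a_i$. Define
\[
A=\sigma\,\mathrm{blockdiag}(|s|,Q),\qquad C_i=(1,\ c_i),
\]
where $\sigma\geq1$ is chosen so that $h(A)=h$. The eigenvalues of $A$ are distinct. No eigenvector lies in $\ker C$, because $a\neq0$. Hence $(A,C)$ is observable.

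Take $z=\sigma z_0$ and $v_i=(a_i;\xi)$. Since $|s|/z_0=s$, we have $(A/z)^dv_j=(s^da_j;\xi)$. Therefore $u_i=v_i$ in \eqref{eq_mode}, and $C_iv_i=0$. It follows that $e^i_k=\re(z^kv_i)$ solves \eqref{eq_err} with all innovations equal to zero. Finally, $\|e^i_k\|\geq\sigma^k\geq1$ for $k\geq0$.
\end{proof}

For long delays, this bound is asymptotically attained by constant gains.

\begin{thm}\label{thm_sharp}
Let Assumptions~\ref{ass_P} and~\ref{ass_tau} hold. For every $\vartheta>1$ there is $\tau_0=\tau_0(P,\vartheta)$ such that the following holds for all $\bt\geq\tau_0$ and all detectable pairs $(A,C)$ of any order.
\begin{enumerate}
\item[(i)] If the largest delay of $\tau$ is $\bt$ and $\vartheta h(A)<\gamma(\tau)$, then some constant gain is stabilizing for $\tau$.
\item[(ii)] If $\vartheta h(A)<\gamma_*(\bt)$, then one constant gain is stabilizing for all profiles bounded by $\bt$.
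\end{enumerate}
\end{thm}
\begin{proof}
Lemma~\ref{lem_key} (in the Appendix) provides $\varepsilon=\varepsilon(P,\vartheta)\in(0,1)$ such that the reweighted gain \eqref{eq_gain2} stabilizes any block of entropy less than $\eta$, provided that
\begin{equation}\label{eq_scales}
\vartheta\eta\leq\gamma(\tau),\qquad WD\leq\varepsilon,\qquad \eta\leq\varepsilon W^2D.
\end{equation}
We take $W=\varepsilon/\bD$, so the second condition holds.

For (i), take $\eta=\gamma(\tau)/\vartheta$. Here $D=\bD$, and the third condition reads $\eta D\leq\varepsilon^3$. It holds for large $\bt$, because $D\gamma(\tau)\to0$ uniformly over profiles by Lemma~\ref{lem_gamma}.

For (ii), take $\eta=\gamma_*(\bt)/\vartheta$, which is $O(\bD^{-3})$ by Lemma~\ref{lem_gamma}. For large $\bt$ we have $\eta\leq\varepsilon^3/\bD^2=\varepsilon W^2$. So \eqref{eq_scales} holds for every profile bounded by $\bt$, with the same $\eta$ and $W$, and hence with the same gain.

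In both cases each block has entropy at most $h(A)<\eta$, and Lemma~\ref{lem_red} completes the proof.
\end{proof}

Let $H(\tau)$ be the infimum of $h(A)$ over the detectable pairs that have no constant stabilizing gain for $\tau$. Define $H_*(\bt)$ in the same way for gains that must serve all profiles bounded by $\bt$. The \emph{worst-case delay margin} $\bt^*(h)$ is the largest $\bt$ such that every detectable pair with $h(A)\leq h$ has a gain serving all these profiles.

\begin{cor}\label{cor_margin}
Fix $P$. As the largest delay tends to infinity, $H(\tau)/\gamma(\tau)\to1$ uniformly over profiles. As $\bt\to\infty$, we have $H_*(\bt)/\gamma_*(\bt)\to1$ and $H_*(\bt)=\Theta(\bt^{-3})$. As $h\to0$, we have $\bt^*(h)=\Theta(h^{-1/3})$.
\end{cor}
\begin{proof}
Theorem~\ref{thm_converse} gives $H\leq\gamma$ and $H_*\leq\gamma_*$. Theorem~\ref{thm_sharp} gives the reverse inequalities up to the factor $\vartheta$. By Theorem~\ref{thm_explicit} and Lemma~\ref{lem_gamma},
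\[
\frac{p_*}{10R\bD^3}\leq H_*(\bt)\leq\gamma_*(\bt)=O(\bD^{-3}).
\]
A bound $\bt$ is tolerated at entropy $h$ if $h<H_*(\bt)$, and is not if $h>H_*(\bt)$. This gives the last claim.
\end{proof}

\subsection{Convergence Rate}
By \eqref{eq_mode}, replacing $A$ by $e^{\chi}A$ multiplies the eigenvalues of $\underline{\widehat{A}}$ by $e^{\chi}$. The theorems therefore also give decay rates.

\begin{cor}
Let Assumptions~\ref{ass_P} and~\ref{ass_tau} hold, let $(A,C)$ be observable of order $n$, and let $\chi\geq0$ satisfy $h(A)+n\chi<p_*/(10R\bD^3)$. Then one gain achieves $\rho(\underline{\widehat{A}})<e^{-\chi}$ for all profiles bounded by $\bt$.
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm_explicit} to the observable pair $(e^\chi A,C)$, whose entropy is at most $h(A)+n\chi$.
\end{proof}

\subsection{Discussions}
\begin{enumerate}
\item The proofs treat the blocks separately. In Theorems~\ref{thm_explicit} and~\ref{thm_sharp}, $h(A)$ may therefore be replaced by $\max_rh(A_r)$. This is smaller when the unstable modes are shared among several blocks.
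\item Suppose that the delays vary in time within $[0,\bt]$ and that messages are time-stamped. A receiver can hold each message until its delay is exactly $\bt$. With this buffering, Theorems~\ref{thm_explicit} and~\ref{thm_sharp}(ii) cover time-varying delays.
\item The threshold is a worst case over systems, and a particular system may tolerate much longer delays. It concerns the estimator \eqref{eq_p}--\eqref{eq_m} with the given weights. It does not restrict other architectures such as \cite{ms2,aoi}.
\item Lemma~\ref{lem_key} is proved by contradiction, so we give no value for $\tau_0$. All constants in Theorem~\ref{thm_explicit} are explicit.
\end{enumerate}

\section{Examples}\label{sec_ex}
\emph{The earlier test is not sufficient.}
With $M=\mathrm{blockdiag}(M_i)$, the test in \cite[Theorem~1]{src} is $\rho(M(P\otimes A^{\bt+1}))<1$. Take $N=2$, a scalar $A=a>1$, $C_1=C_2=1$, all $p_{ij}=1/2$, $K_1=2$ and $K_2=0$. Then $M=\mathrm{diag}(-1,1)$ and $MP$ is nilpotent. So the hypotheses of that theorem hold, and the test is passed for every $\bt$.

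Now let $\tau_{12}=\tau_{21}=\bt\geq1$. With $s=a/z$, equation \eqref{eq_mode} has a nonzero solution exactly when
\[
s^{2\bD}-s^2+4=0 .
\]
The product of the roots is $4$, so some root has $|s|\leq2^{1/\bD}$. Hence $\rho(\underline{\widehat{A}})\geq a\,2^{-1/\bD}$. For $a=2$, a delay of one step makes the error diverge. The argument in \cite{src} computes the spectrum when all entries, including the diagonal ones, have the same delay. Its extension to other profiles is the step that fails.

\emph{Long delays are needed in Theorem~\ref{thm_sharp}.}
Take $N=2$, no delays, $p_{11}=p_{22}=0.55$, $A=8$, $C_1=1$ and $C_2=0$. Then $h(A)=\log8<\log10=\gamma$. The closed loop has determinant $6.4M_1$ and trace $4.4(1+M_1)$. If the determinant has modulus less than $1$, the trace exceeds $2$, so no constant gain is stabilizing. The pair $(P\otimes A,\mathrm{blockdiag}(C_i))$ is nevertheless observable. Thus distributed observability alone does not provide a constant block-diagonal stabilizing gain.

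\emph{The directed cycle.}
Consider the topology simulated in \cite{src}, with $N$ sensors and all self-weights equal to $p\in(0,1)$. Let $L\leq N\bD$ be the sum of the $d_{ij}$ around the cycle. Then
\[
\det(I-P(s))=(1-ps)^N-(1-p)^Ns^L.
\]
The roots $s=e^\xi$ near $1$ solve $L\xi=N\psi(\xi)+2\pi\ii k$ with $k\in\mathbb{Z}$, where
\[
\psi(\xi)=\log\frac{1-pe^\xi}{1-p}=-\frac{p\,\xi}{1-p}-\frac{p\,\xi^2}{2(1-p)^2}+O(|\xi|^3).
\]
Let $L\to\infty$. For $k=0$ the only small solution is $\xi=0$. For $k\neq0$, a solution with $\xi\to0$ has $\xi\sim2\pi\ii k/L$, and taking real parts gives
\[
\re\xi\sim\frac{2\pi^2Np\,k^2}{(1-p)^2L^3}.
\]
For $k=1$ such a solution exists by Rouch\'e's theorem. A root $s\neq1$ of least modulus therefore has $|s|^L\to1$. This forces $|1-ps|\to1-p$, and hence $s\to1$. So $\gamma(\tau)$ is asymptotic to the value above with $k=1$. Minimizing over $L\leq N\bD$ and using Corollary~\ref{cor_margin}, we obtain
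\[
\bt^*(h)\sim\Big(\frac{2\pi^2p}{(1-p)^2N^2h}\Big)^{1/3}\qquad(h\to0).
\]
For four sensors and $p=1/2$, this is $(\pi^2/(4h))^{1/3}$. The cubic law here resembles the slow relaxation of nearly deterministic cyclic Markov chains \cite{wilson}.

\section{Conclusions and Future Directions}\label{sec_conc}
On a fixed strongly connected network with positive self-weights and long fixed delays, the estimator \eqref{eq_p}--\eqref{eq_m} can track every detectable system whose entropy is below the rate of delayed consensus, up to a factor that tends to one. At that rate, tracking fails for some observable system. The worst-case delay margin consequently has order $h^{-1/3}$. The exact threshold for short delays remains open, as does the threshold for time-varying delays without buffering.

\section*{Appendix}
Fix a sensor $r$ and a profile $\tau$. Consider the Markov chain with transition matrix $P$, and let a step from $i$ to $j$ cost $d_{ij}$. For the chain started at $i$, let $\ell_i\geq1$ be the first positive time at which it visits $r$, and let $T_i$ be the cost accumulated by then. Put
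\[
T=T_r,\qquad m=\E T,\qquad F(s)=\E s^T .
\]
Implied constants depend only on $P$, and in Lemma~\ref{lem_key} also on $\vartheta$.

\begin{lem}\label{lem_return}
There is $\theta\in(0,1)$, depending only on $P$, with the following properties.
\begin{enumerate}
\item[(i)] $\E e^{\theta T_i/D}\leq2$ for all $i$, and $\Pr(T=t_0)\geq\theta$ for some integer $t_0\in[D,2ND]$. In particular, $m=\Theta(D)$.
\item[(ii)] If $F(s)=1$, $s\neq1$ and $|s|\leq e^{\theta/D}$, then $\log|s|\geq\gamma(\tau)$.
\item[(iii)] If $\|B\|\leq e^{\theta/D}$, $u_i=\sum_jp_{ij}B^{d_{ij}}v_j$ for all $i$, and $v_i=u_i$ for $i\neq r$, then $u_i=\E[B^{T_i}]v_r$ for all $i$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) We have $T_i\leq D\ell_i$, and $\ell_i$ has an exponential tail that depends only on $P$. Next choose a step $i\to j$ of cost $D$. Follow a shortest path from $r$ to $i$, this step, and a shortest path from $j$ to $r$. This walk returns to $r$ only at its end and has fewer than $2N$ steps. Its cost lies in $[D,2ND]$, and its probability is bounded below in terms of $P$.

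(ii) Put $a_i=\E s^{T_i}$. Since $a_r=1$, conditioning on the first step gives $P(s)a=a$.

(iii) Substituting the equations into themselves $k$ times gives $u_i=\E[B^{T_i};\ell_i\leq k]v_r$ plus a remainder. The norm of the remainder is at most $\E[e^{\theta T_i/D};\ell_i>k]\max_j\|v_j\|$, which tends to zero.
\end{proof}

For $s=\varrho e^{\ii\omega}$ with $0<\varrho\leq1$ and $\omega\in(-\pi,\pi]$, put
\[
\Phi=1-F(s),\qquad \lambda=\re\Phi .
\]
Since $T\geq1$, and since $|1-x|^2\leq2\re(1-x)$ for $|x|\leq1$,
\begin{equation}\label{eq_basic}
1-\varrho\leq\lambda,\qquad |\Phi|^2\leq\E|1-s^T|^2\leq2\lambda .
\end{equation}
Let $J$ be the arc $|\omega|\leq1/(2ND)$, and let $J^c$ be its complement.

\begin{lem}\label{lem_root}
\begin{enumerate}
\item[(i)] If $\omega\in J$, then $D|\omega|=O(\sqrt\lambda)$, and $|1-s^t|=O((1+t/D)\sqrt\lambda)$ for all integers $t\geq0$.
\item[(ii)] There is $\lambda_0>0$, depending only on $P$, such that if $\omega\in J^c$ and $\lambda\leq\lambda_0$, then
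\[
m\gamma(\tau)\leq\lambda+O(\sqrt\lambda\,|\Phi|)=O(\lambda).
\]
\end{enumerate}
\end{lem}
\begin{proof}
(i) Write $\log s=\log\varrho+\ii\omega$. By \eqref{eq_basic} and Lemma~\ref{lem_return}(i), $|1-s^{t_0}|=O(\sqrt\lambda)$. The point $\xi=t_0\log s$ lies in the half-strip $\re\xi\leq0$, $|\im\xi|\leq1$. On this half-strip $\min\{1,|\xi|\}=O(|1-e^\xi|)$. Hence
\[
\min\{1,D|\log s|\}=O(\sqrt\lambda).
\]
Both claims follow, because $D|\omega|\leq1$ and $|1-s^t|\leq\min\{2,t|\log s|\}$.

(ii) For $|\xi|\leq\theta/(2D)$, write
\[
F(se^\xi)-1=m\xi-\Phi+\mathcal{R}(\xi),
\]
where
\[
\mathcal{R}(\xi)=\xi\,\E[T(s^T-1)]+\E[s^T(e^{\xi T}-1-\xi T)].
\]
By Cauchy--Schwarz, \eqref{eq_basic} and Lemma~\ref{lem_return}(i),
\begin{equation}\label{eq_rem}
|\mathcal{R}(\xi)|=O\big(D|\xi|\sqrt\lambda+D^2|\xi|^2\big).
\end{equation}
For small $\lambda_0$, the disc $m|\xi|\leq2|\Phi|$ lies in this range, and on it $|\mathcal{R}|=O(\sqrt\lambda|\Phi|)$. If $\Phi\neq0$, this is less than $|\Phi|$, and Rouch\'e's theorem gives a point $\xi$ of the disc with $F(se^\xi)=1$. If $\Phi=0$, take $\xi=0$. In both cases
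\[
m\re\xi=\lambda-\re\mathcal{R}(\xi)\leq\lambda+O(\sqrt\lambda|\Phi|).
\]
For small $\lambda_0$ we also have $|\xi|<1/(2ND)<|\omega|$, so $se^\xi\neq1$. Lemma~\ref{lem_return}(ii) now gives $\gamma(\tau)\leq\log|se^\xi|\leq\re\xi$.
\end{proof}

\begin{lem}\label{lem_gamma}
As $D\to\infty$, $D\gamma(\tau)\to0$ uniformly over profiles. As $\bt\to\infty$, $\gamma_*(\bt)=O(\bD^{-3})$.
\end{lem}
\begin{proof}
Suppose that $\omega\in[2\pi/D,\pi]$ and that every $\omega d_{ij}$ is within $\epsilon$ of $2\pi\mathbb{Z}$. At $s=e^{\ii\omega}$,
\[
\lambda=\E(1-\cos\omega T)\leq\tfrac12\epsilon^2\,\E\ell_r^2 .
\]
For small $\epsilon$, Lemma~\ref{lem_root}(ii) then gives $D\gamma(\tau)=O(\epsilon^2)$.

If all links between distinct sensors have delay $\bt$, take $\omega=\epsilon=2\pi/\bD$. This proves the second claim.

For the first claim, fix a large integer $Q$. Dirichlet's simultaneous approximation theorem gives an integer $k$ with $1\leq k\leq Q^{N^2}$ such that every $kd_{ij}/D$ is within $1/Q$ of an integer. Once $D\geq2Q^{N^2}$, we may take $\omega=2\pi k/D$ and $\epsilon=2\pi/Q$.
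\end{proof}

\begin{lem}\label{lem_key}
For every $\vartheta>1$ there is $\varepsilon=\varepsilon(P,\vartheta)\in(0,1)$ with the following property. Let $(A,c)$ be a block with $h(A)<\eta$, and let $\tau$, $\eta$ and $W$ satisfy \eqref{eq_scales}. Then $(A,\widetilde{b}^\top)$ is observable, and the gain \eqref{eq_gain2} stabilizes the block for $\tau$.
\end{lem}
\begin{proof}
It suffices to show that \eqref{eq_mode} has no unstable mode when
\[
M_r=(I+\alpha\widetilde{b}\widetilde{b}^\top)^{-1},\qquad M_i=I\quad(i\neq r).
\]
Indeed, an eigenvector $x$ of $A$ with $\widetilde{b}^\top x=0$ would give the unstable mode $v_1=\dots=v_N=x$. So observability follows, and conjugation by $U$ gives the claim about \eqref{eq_gain2}.

Suppose that no $\varepsilon$ works. Then there is a sequence of instances satisfying \eqref{eq_scales} with $\varepsilon\to0$, each with an unstable mode. All $o(\cdot)$ terms refer to this sequence, along which the order of the block may be unbounded. Put $\delta=\eta m$. Since $m=\Theta(D)$ and $\alpha=\eta/W$, conditions \eqref{eq_scales} give $m\gamma(\tau)\geq\vartheta\delta$ and
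\begin{equation}\label{eq_limits}
WD\to0,\quad \frac{\sqrt\delta}{WD}\to0,\quad \alpha\to0,\quad \frac{\delta}{\alpha}\to0 .
\end{equation}
In particular $\delta\to0$, and eventually $\|B\|\leq e^\eta\leq e^{\theta/D}$.

\emph{Step 1: a scalar equation.}
By Lemma~\ref{lem_return}(iii), $v:=v_r$ is nonzero and
\[
F(B)v=v+\alpha\widetilde{y}\,\widetilde{b},\qquad \widetilde{y}:=\widetilde{b}^\top v .
\]
Put $Z=(\beta/z)S$ and $y_j=b^\top B^jv$. From \eqref{eq_polar},
\begin{equation}\label{eq_duhamel}
B^tv=Z^tv+\kappa\sum_{j=1}^ty_jZ^{t-j}b .
\end{equation}
Identify $\mathbb{C}^n$ isometrically with $L^2(\mu)$ by sending $x$ to the function $\varphi_k\mapsto\xi_k^*x/\xi_k^*b$. Then $b$ becomes the constant $1$ and $\widetilde{b}$ becomes $w$. Use the angle $\omega=\varphi-\arg z$, which leaves the relation \eqref{eq_w} between $w$ and $\mu$ unchanged. Then $Z$ is multiplication by $s=\varrho e^{\ii\omega}$, where $\varrho=\beta/|z|<1$. We regard $s$, $\Phi$ and $\lambda$ as functions of $\omega$.

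Setting $t=T$ in \eqref{eq_duhamel} and taking expectations gives, on the support of $\mu$,
\begin{equation}\label{eq_star}
\Phi v+\alpha\widetilde{y}\,w=\kappa\,\E\sum_{j=1}^Ty_js^{T-j}.
\end{equation}
Define
\[
\mathcal{E}=\int\lambda|v|^2d\mu,\qquad Y=\int_Jv\,d\mu .
\]
By \eqref{eq_basic}, $\mathcal{E}>0$. We scale the mode so that
\begin{equation}\label{eq_norm}
\mathcal{E}/\delta+|Y|^2=1 ,
\end{equation}
and we will show that both terms tend to zero.

\emph{Step 2: first bounds.}
By Lemma~\ref{lem_root}(ii), $\delta=O(\lambda)$ on $J^c$. Hence $\int_{J^c}|v|^2d\mu=O(1)$. Put
\[
x_t=\int s^tv\,d\mu,\qquad x'_t=\int s^t\overline{v}\,d\mu .
\]
By Lemma~\ref{lem_root}(i) and Cauchy--Schwarz,
\begin{equation}\label{eq_xt}
x_t=Y+\int_{J^c}s^tv\,d\mu+O\big((1+t/D)\sqrt\delta\big).
\end{equation}
The same holds for $x'_t$ with $\overline{Y}$ and $\overline{v}$. Both are therefore $O(1+t/D)$.

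Multiplying \eqref{eq_duhamel} by $b^\top$ gives $|y_t-x_t|\leq\kappa\sum_{j=1}^t|y_j|$. Since $1-\kappa=e^{-\eta}$, induction yields $|y_t|\leq e^{\eta t}\max_{j\leq t}|x_j|$, and then
\begin{equation}\label{eq_yt}
|y_t-x_t|=O\big((e^{\eta t}-1)(1+t/D)\big).
\end{equation}
We have $\kappa\leq\eta=o(1/D)$. By the exponential moment in Lemma~\ref{lem_return}(i), the right side of \eqref{eq_star} is thus $O(\delta)$, uniformly in $\omega$. Multiply \eqref{eq_star} by $\overline{v}$, integrate, and take real parts:
\begin{equation}\label{eq_balance}
\mathcal{E}+\alpha|\widetilde{y}|^2=\kappa\re\,\E\sum_{j=1}^Ty_jx'_{T-j}=O(\delta).
\end{equation}
It follows that $\widetilde{y}=O(\sqrt{\delta/\alpha})=o(1)$. Returning to \eqref{eq_star}, we get $|\Phi v|=O(\sqrt{\alpha\delta})$ uniformly on the support of $\mu$.

\emph{Step 3: localization.}
Put $\epsilon_1=\alpha^{1/4}\sqrt\delta$, and let $G$ be the set of support points in $J^c$ at which $|\Phi|\leq\epsilon_1$. At the other support points in $J^c$, we have $|v|=O(\alpha^{1/4})=o(1)$.

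Let $\omega,\omega'\in G$ differ by $u$ on the circle, with corresponding points $s,s'$. If $|u|\leq\theta/(2D)$, then \eqref{eq_rem} with $\xi=\ii u$ gives
\[
F(s')-F(s)=\ii mu+O\big(D|u|\sqrt{\epsilon_1}+D^2u^2\big).
\]
The left side has modulus at most $2\epsilon_1$. So for some constant $\theta_1>0$, eventually
\[
\text{either}\quad |u|\leq4\epsilon_1/m=o(W)\quad\text{or}\quad |u|>\theta_1/D .
\]
As $W=o(1/D)$, the first alternative is an equivalence relation on $G$. Denote its classes by $G_k$, and put
\[
\mu_k=\mu(G_k),\qquad n_k=\int_{G_k}|v|^2d\mu .
\]
Then $\sum_kn_k=O(1)$. The estimates below are uniform in $k$ and in the number of classes.

On $G$ we have $\sqrt\lambda|\Phi|\leq\alpha^{1/4}(\lambda+\delta)$. Lemma~\ref{lem_root}(ii) therefore gives $\lambda\geq(\vartheta-o(1))\delta$ on $G$, and so
\begin{equation}\label{eq_lower}
\mathcal{E}/\delta\geq\vartheta\sum_kn_k-o(1).
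\end{equation}

\emph{Step 4: an upper bound on $\mathcal{E}$.}
Let $\sigma$ be the complex measure on the closed unit disc with mass $Y$ at the point $1$ and mass $v(\omega)\mu(\{\omega\})$ at $\varrho e^{\ii\omega}$ for each $\omega\in G$. Its total variation is $O(1)$. By \eqref{eq_xt} and Step~3, $x_t$ and $x'_t$ differ from $\int s^td\sigma$ and $\int s^td\overline{\sigma}$ by $o(1)(1+t/D)$. Together with \eqref{eq_yt} and Lemma~\ref{lem_return}(i), this gives
\[
\E\sum_{j=1}^Ty_jx'_{T-j}=\iint\Gamma(s,s')\,d\sigma(s)\,d\overline{\sigma}(s')+o(m),
\]
where
\[
\Gamma(s,s')=\E\sum_{j=1}^Ts^j(s')^{T-j}.
\]
Clearly $|\Gamma|\leq m$. For $s\neq s'$,
\[
\Gamma(s,s')=s\,\frac{F(s)-F(s')}{s-s'} .
\]
Group the atoms of $\sigma$ into the point $1$ and the classes $G_k$. Atoms in different groups have arguments at distance at least $\min\{\theta_1,1/(2N)\}/D$. Their moduli are at least $1-\epsilon_1$ by \eqref{eq_basic}, and $|F(s)-F(s')|\leq2\epsilon_1$. For such pairs, $\Gamma=O(\epsilon_1D)=o(m)$. Also $(\int_{G_k}|v|\,d\mu)^2\leq\mu_kn_k$. Hence \eqref{eq_balance} yields
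\begin{equation}\label{eq_upper}
\mathcal{E}/\delta\leq|Y|^2+\sum_k\mu_kn_k+o(1).
\end{equation}
Put $X=\sum_k(\vartheta-\mu_k)n_k$. Then \eqref{eq_lower} and \eqref{eq_upper} give
\begin{equation}\label{eq_X1}
X\leq|Y|^2+o(1).
\end{equation}

\emph{Step 5: the effect of the weight.}
By \eqref{eq_w}, $\vartheta-1\leq w^2\leq\vartheta$, and $w$ is Lipschitz with constant $O(1/W)$. Lemma~\ref{lem_root}(i) and \eqref{eq_limits} give
\[
\int_J|w-w(0)|\,|v|\,d\mu=O\Big(\frac{\sqrt\delta}{WD}\Big)=o(1).
\]
Since $\int wv\,d\mu=\widetilde{y}=o(1)$, it follows that
\[
w(0)|Y|\leq\int_Gw|v|\,d\mu+o(1).
\]
Each $G_k$ has diameter $o(W)$, so \eqref{eq_w} gives $w^2\leq\vartheta-\mu_k+o(1)$ on $G_k$. By Cauchy--Schwarz,
\[
w(0)^2|Y|^2\leq\mu(G)X+o(1).
\]
Eventually $W<1/(2ND)$, so $G$ does not contribute to the integral in \eqref{eq_w} at $\omega=0$. Therefore
\[
w(0)^2\geq\vartheta-1+\mu(G)\geq\max\{\vartheta\mu(G),\ \vartheta-1\},
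\]
and we obtain
\begin{equation}\label{eq_X2}
|Y|^2\leq X/\vartheta+o(1).
\end{equation}

As $\vartheta>1$, inequalities \eqref{eq_X1} and \eqref{eq_X2} force $X\to0$ and $Y\to0$. Then $\sum_kn_k\leq X/(\vartheta-1)\to0$, and \eqref{eq_upper} gives $\mathcal{E}/\delta\to0$. This contradicts \eqref{eq_norm}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{src} M. Doostmohammadian, U. A. Khan, M. Pirani, and T. Charalambous, ``Consensus-based distributed estimation in the presence of heterogeneous, time-invariant delays,'' arXiv:2104.00394, 2021.

\bibitem{track1} M. Doostmohammadian, M. Pirani, and U. A. Khan, ``Consensus-based networked tracking in presence of heterogeneous time-delays,'' arXiv:2302.07511, 2023.

\bibitem{track2} M. Doostmohammadian and T. Charalambous, ``Distributed target tracking based on localization with linear time-difference-of-arrival measurements: A delay-tolerant networked estimation approach,'' arXiv:2412.16988, 2024.

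\bibitem{kj} U. A. Khan and A. Jadbabaie, ``Networked estimation under information constraints,'' arXiv:1111.4580, 2011.

\bibitem{mb} I. Matei and J. S. Baras, ``Consensus-based linear distributed filtering,'' \emph{Automatica}, vol. 48, no. 8, pp. 1776--1782, 2012.

\bibitem{pm} S. Park and N. C. Martins, ``Design of distributed LTI observers for state omniscience,'' \emph{IEEE Trans. Autom. Control}, vol. 62, no. 2, pp. 561--576, 2017. See also arXiv:1401.0926.

\bibitem{ms} A. Mitra and S. Sundaram, ``Distributed observers for LTI systems,'' \emph{IEEE Trans. Autom. Control}, vol. 63, no. 11, pp. 3689--3704, 2018.

\bibitem{fattore} G. Fattore, M. E. Valcher, R. Gao, and G.-H. Yang, ``Distributed observer design for discrete-time LTI systems via Jordan canonical form,'' arXiv:2605.00210, 2026.

\bibitem{zhao} R. Zhao, G. Yang, J. Fleming, and B. Chen, ``Distributed state estimation for discrete-time LTI systems: the design trilemma and a novel framework,'' arXiv:2603.20144, 2026.

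\bibitem{ms2} A. Mitra and S. Sundaram, ``Secure distributed state estimation of an LTI system over time-varying networks and analog erasure channels,'' arXiv:1801.08912, 2018.

\bibitem{aoi} A. Mitra, J. A. Richards, S. Bagchi, and S. Sundaram, ``Distributed state estimation over time-varying graphs: Exploiting the age-of-information,'' \emph{IEEE Trans. Autom. Control}, vol. 67, no. 12, pp. 6349--6365, 2022.

\bibitem{silm} H. Silm, R. Ushirobira, D. Efimov, E. Fridman, J.-P. Richard, and W. Michiels, ``Distributed observers with time-varying delays,'' \emph{IEEE Trans. Autom. Control}, vol. 66, no. 11, pp. 5354--5361, 2021.

\bibitem{yx} K. You and L. Xie, ``Network topology and communication data rate for consensusability of discrete-time multi-agent systems,'' \emph{IEEE Trans. Autom. Control}, vol. 56, no. 10, pp. 2262--2275, 2011.

\bibitem{yan} J. Yan, X. Yang, Y. Mo, and K. You, ``A distributed implementation of steady-state Kalman filter,'' arXiv:2101.10689, 2021.

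\bibitem{zld} B. Zhou, Z. Lin, and G.-R. Duan, ``A parametric Lyapunov equation approach to low gain feedback design for discrete-time systems,'' \emph{Automatica}, vol. 45, no. 1, pp. 238--244, 2009.

\bibitem{wilson} D. B. Wilson, ``Mixing time of the Rudvalis shuffle,'' \emph{Electron. Commun. Probab.}, vol. 8, pp. 77--85, 2003.
\end{thebibliography}
\end{document}
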